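\documentclass[11pt]{article}

\usepackage[letterpaper, margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{parskip}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\zo}{\{0,1\}}
\newcommand{\define}{\vcentcolon=}
\newcommand{\dist}{\mathsf{dist}}
\newcommand{\VC}{\mathsf{VC}}
\newcommand{\LVC}{\mathsf{LVC}}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\Poi}{\mathsf{Poi}}
\newcommand{\mteste}{m^{\mathrm{test}}_\epsilon}
\newcommand{\qtolz}{q^{\mathrm{test}}_{0,\epsilon}}
\newcommand{\Ex}[1]{\mathbb{E}\left[#1\right]}
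\renewcommand{\Pr}[1]{\mathbb{P}\left[#1\right]}

\title{LVC Dimension and Distribution-Free Sample-Based Testing:\\
An Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Blais, Ferreira Pinto Jr., and Harms proved that distribution-free sample-based testing of a class
of Boolean-valued functions requires $\Omega(\LVC^2/(\VC\log\VC))$ samples, provided that the
domain is large and the ``lower VC'' dimension $\LVC$ is not much smaller than the VC dimension.
They also showed that some classes attain this bound. Both statements were derived from the theory
of support-size estimation.

We give short, direct proofs of both. The lower bound uses one Lagrange interpolation formula and
the Sauer--Shelah--Perles lemma, and the matching tester uses the Taylor series of the cosine. The
simpler argument also proves more: the lower bound becomes $\Omega(\LVC/\log\LVC)$, it needs no
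relation between the two dimensions, and it is optimal however far apart they are.
\end{abstract}

\section{Introduction}

If no $\ell$ labelled examples can prove that a function lies outside a class, how many random
examples does it take to test membership in that class? A tester with one-sided error must wait for
a proof, so it needs more than $\ell$. A tester with two-sided error may act on statistical
evidence, and can do better. The main theorem of Blais, Ferreira Pinto Jr., \& Harms~\cite{BFH21}
limits how much better, and it implies that testing is almost as expensive as PAC learning for
halfspaces, unions of intervals, decision trees, and other classes. The purpose of this paper is to
prove that theorem from first principles.

We work in the model of Goldreich, Goldwasser, \& Ron~\cite{GGR98}. Let $\cH$ be a class of
functions $\cX\to\zo$. The input consists of a function $f:\cX\to\zo$ and a distribution $\cD$ on
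$\cX$, both unknown, and the algorithm sees independent examples $(x,f(x))$ with $x\sim\cD$. Put
$\dist_\cD(f,\cH)\define\inf_{h\in\cH}\mathbb{P}_{x\sim\cD}[f(x)\ne h(x)]$.
\begin{quote}
An \emph{$\epsilon$-tester} must, with probability at least $2/3$, accept if $f\in\cH$ and reject
if $\dist_\cD(f,\cH)\ge\epsilon$.
\end{quote}
We write $\mteste(\cH)$ for the least number of examples that suffices for an $\epsilon$-tester. A
set is \emph{shattered} by $\cH$ if each of its $\zo$-labellings extends to a member of $\cH$. For
$S\subseteq\cX$, the two dimensions of interest are
\begin{align*}
\VC_S(\cH)&\define\max\{k\le|S| : \text{some $k$-element subset of $S$ is shattered}\},\\
\LVC_S(\cH)&\define\max\{k\le|S| : \text{every $k$-element subset of $S$ is shattered}\}.
\end{align*}
Throughout, these dimensions are finite and $\log$ is to base $2$. The theorem in question is the
following.

\begin{theorem}[\cite{BFH21}, Theorem 1.1]
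\label{thm:bfh}
For some absolute constant $C>0$ and all sufficiently small constant $\epsilon>0$, the following
holds. Let $d=\VC_S(\cH)\ge2$ and $\ell=\LVC_S(\cH)$, and suppose that $|S|>5d$ and
$\ell\ge Cd^{3/4}\sqrt{\log d}$. Then
\[
\mteste(\cH)=\Omega\left(\frac{\ell^2}{d\log d}\right).
\]
Furthermore, some classes satisfy $\mteste(\cH)=\Theta(\ell^2/(d\log d))$.
\end{theorem}

\subsection{Our results}

It turns out to be easier to prove a stronger lower bound, in which the VC dimension serves only to
say that $S$ is large enough.

\begin{theorem}
\label{thm:lower}
Suppose that $|S|\ge5\,\VC_S(\cH)$ and $\ell=\LVC_S(\cH)\ge2$. Then for all $0<\epsilon\le1/600$,
\[
\mteste(\cH)>\frac{\ell}{10^4\lceil\log\ell\rceil}\,.
\]
The same bound holds for the query complexity $\qtolz(\cH)$ of adaptive tolerant testing.
\end{theorem}

Tolerant testing is defined in the Glossary (Appendix~\ref{glossary}); the last sentence of the
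theorem recovers \cite[Theorem~1.4]{BFH21}. No better bound can be stated in terms of the two
dimensions:

\begin{theorem}
\label{thm:upper}
Fix $\epsilon\in(0,1)$. For every sufficiently large $\ell$ and every $d\ge\ell$, there is a class
$\cH$ on the domain $S=[6d]$ with $\LVC_S(\cH)=\ell$, $\VC_S(\cH)=d$, and
\[
\mteste(\cH)=O\left(\frac{\ell}{\epsilon\log\ell}\right).
\]
\end{theorem}

These two statements contain Theorem~\ref{thm:bfh}. With $C=1$ its hypotheses give
$2\le\ell\le d$, so Theorem~\ref{thm:lower} applies, and $\ell/\log\ell\ge\ell^2/(d\log d)$. The
tightness claim then follows from Theorem~\ref{thm:upper} with $d=\ell$. When $\ell=o(d)$,
Theorem~\ref{thm:lower} is asymptotically stronger than Theorem~\ref{thm:bfh}, and we are not aware
of an earlier statement of it.

\subsection{Our techniques}

The proof in \cite{BFH21} is a reduction from \emph{support-size distinction}: given a distribution
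on $[n]$ whose nonzero probabilities are at least $1/n$, decide whether its support is small or
nearly all of $[n]$. The hardness of this problem is adapted from Wu \& Yang~\cite{WY19}, following
\cite{RRSS09,VV11}. That argument obtains two random variables with matching moments from the dual
of an infinite-dimensional linear program, together with the exact error of the best polynomial
approximation to $1/x$. It uses them as random weights, conditions on the total weight and the
support size being close to their means, and converts the resulting approximate distributions into
true ones. The hypothesis $\ell\ge Cd^{3/4}\sqrt{\log d}$ comes from this concentration step.
Tightness is quoted from Goldreich \& Ron~\cite{GR16}, who use the estimator of Valiant \&
Valiant~\cite{VV11}.

Later work has revisited parts of this route. Canonne, Diakonikolas, Kane, \& Liu~\cite{CDKL22}
build explicit moment-matched variables, for histogram testing, from the roots of a Chebyshev
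polynomial and a few extra points; see also Canonne's exposition of moment matching~\cite{Can26}.
Bao, Gao, \& Yao~\cite{BGY26} write out a lower bound for support-size testing, starting from the
variables of \cite{WY19}. The construction of Kayal, Magniez, Sen, \& Szab\'o~\cite{KMSS26} gives a
support-size bound that loses further logarithmic factors. For halfspaces, Chen, Ferreira Pinto
Jr., Harms, Patel, \& Servedio~\cite{CFHPS26} avoid support size and get an optimal linear bound,
by an argument specific to that class.

\paragraph{The lower bound.}
Our observation is that support-size distinction demands more precision than testing needs. Fix
\emph{one} function $f$ that is far from $\cH$ under the uniform distribution on $S$. A tester must
accept $f$ under any distribution supported on $\ell$ points of $S$, and must reject it under any
distribution that dominates a constant multiple of the uniform one. A constant-factor error in the
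total weight now costs only a constant factor in $\epsilon$. So the weights can be controlled by
Markov's inequality, with no conditioning and no approximate distributions. For the same reason the
moment-matched variables need not be extremal, and we read them off from an interpolation formula
whose coefficients are bounded by a telescoping sum. Duality, approximation theory, and Chebyshev
polynomials are not used.

Several components are borrowed. The use of shattering for acceptance and of counting for rejection
is from \cite{BFH21}. Independent weights, reweighting by $1/x$, and the comparison of Poisson
mixtures through their moments are from \cite{WY16,WY19}. Our interpolation nodes, squares together
with one extra point, and the product identity that goes with them, come from \v{S}palek's dual
polynomial for OR~\cite{Spa08} in the variant of Bun \& Thaler~\cite{BT13}. A mostly-zero prior is
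also played against a never-small prior in the quantum lower bounds of \cite{BGY26}.

\paragraph{The upper bound.}
For $d=\ell$ we use the same kind of class as \cite{BFH21}, namely functions with at most $\ell$
ones. Its sample complexity is known \cite{GR16,FH26,BGY26,Wan26}, and our contribution is only a
shorter proof. We use a linear statistic of the sample counts as in \cite{WY19}, and we compare all
probabilities with the $\ell$-th largest as do Ferreira Pinto Jr.\ \& Harms~\cite{FH26}. Where
\cite{BGY26} use a Fej\'er polynomial, we use its scaling limit $(\sin u/u)^2$. This function has
explicit coefficients and is bounded on the whole line, so there is no degree to choose and no
approximation interval to leave. Power series were used in place of polynomials, for predicting
unseen species, by Orlitsky, Suresh, \& Wu~\cite{OSW16}.

\section{General Lower Bound}
\label{section:lower}

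The proof of Theorem~\ref{thm:lower} has two ingredients: a pair of random weights that sampling
cannot tell apart, and a function that is far from $\cH$.

\subsection{Ingredient 1: Sparse and dense weights}

We first express the value of a degree-$L$ polynomial at a point of $[0,1]$ as a bounded
combination of its values in $[1,4L^2]$.

\begin{lemma}
\label{lemma:interpolation}
Let $L\ge1$ be an integer, let $a\in[0,1]$, and let $R=\{1\}\cup\{4j^2: j\in[L]\}$. There are real
numbers $(c_r)_{r\in R}$ with $\sum_r|c_r|\le3$ and $\sum_r c_rr^k=a^k$ for $k=0,\dotsc,L$.
\end{lemma}

\begin{proof}
Since $|R|=L+1$, the Lagrange coefficients $c_r\define\prod_{s\in R\setminus\{r\}}\frac{s-a}{s-r}$
satisfy the equations. Fix $j\in[L]$. With $i$ ranging over $[L]\setminus\{j\}$, we have
$\prod i=L!/j$, $\prod|i-j|=(j-1)!\,(L-j)!$, and $\prod(i+j)=(L+j)!/(2j\cdot j!)$. As
$0\le s-a\le s$ for all $s\in R$,
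\[
|c_{4j^2}|\le\frac1{4j^2-1}\prod_{i\ne j}\frac{i^2}{|i^2-j^2|}
=\frac2{4j^2-1}\cdot\frac{\binom{2L}{L+j}}{\binom{2L}{L}}
\le\frac1{2j-1}-\frac1{2j+1}\,.
\]
Hence $\sum_{r\ne1}|c_r|\le1$. The equation for $k=0$ says $\sum_rc_r=1$, so $|c_1|\le2$.
\end{proof}

Splitting this identity by sign gives a weight $U$ that is usually zero and a weight $V$ that is
never less than half its mean. Below, $\Poi(X)$ is the distribution obtained by drawing $X$ and
then a Poisson variable with that mean.

\begin{lemma}
\label{lemma:weights}
Let $L\ge1$ be an integer, $0<a\le1/2$, and $t=1/(50L)$. There are finitely supported random
variables $U,V\ge0$ such that:
\begin{enumerate}
\item $\Pr{U\ne0}\le2a$;
\item $V\ge a$ always, and $\Ex V\le2a$; and,
\item $\TV(\Poi(tU),\Poi(tV))\le a2^{-L}$.
\end{enumerate}
\end{lemma}

\begin{proof}
To the nodes of Lemma~\ref{lemma:interpolation}, add the node $a$ with coefficient $c_a\define-1$.
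Now $\sum_rc_rr^k=0$ for $0\le k\le L$, and $\sum_r|c_r|\le4$. By the case $k=0$, the positive and
the negative coefficients each have total absolute value at most $2$. Put
$Z\define\sum_{r:c_r<0}|c_r|/r\ge1/a$, and define
\[
\Pr{U=r}\define\frac{c_r}{Zr}\quad\text{if }c_r>0,
\qquad\qquad
\Pr{V=r}\define\frac{|c_r|}{Zr}\quad\text{if }c_r<0,
\]
with $U=0$ otherwise. Nodes with $c_r>0$ are at least $1$, so their probabilities add up to at most
$2/Z\le2a\le1$. Thus $U$ is well defined and item 1 holds. All nodes are at least $a$, and
$\Ex V\le2/Z\le2a$, which is item 2.

For item 3, let $\Delta_j\define\Ex{U^j}-\Ex{V^j}$. Then $\Delta_0=0$, and
$\Delta_j=\frac1Z\sum_rc_rr^{j-1}$ for $j\ge1$. So $\Delta_j=0$ for $j\le L+1$, and
$|\Delta_j|\le2a(4L^2)^{j-1}$ for larger $j$. Expanding
$e^{-\lambda}\lambda^k/k!=\sum_{j\ge k}(-1)^{j-k}\binom jk\lambda^j/j!$, we find that the total
variation distance is
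\[
\frac12\sum_{k\ge0}\Bigg|\sum_{j\ge k}(-1)^{j-k}\binom jk\frac{t^j\Delta_j}{j!}\Bigg|
\le\frac12\sum_{j\ge L+2}\frac{(2t)^j|\Delta_j|}{j!}
\le2at\sum_{i>L}\frac{(8tL^2)^i}{i!}\,.
\]
Since $i!\ge(i/e)^i\ge(L/e)^i$ and $8etL<1/2$, the $i$-th term of the last sum is at most $2^{-i}$.
The distance is therefore at most $2at\cdot2^{-L}\le a2^{-L}$.
\end{proof}

\subsection{Ingredient 2: A far function}

The Sauer--Shelah--Perles lemma (see e.g.~\cite[Chapter~6]{SSBD14}) states that if $|S|=n$ and
$\VC_S(\cH)\le d$, then the members of $\cH$ induce at most $\sum_{i\le d}\binom ni$ labellings of
$S$. We count as in \cite{BFH21}, except that a single far function is enough for us.

\begin{lemma}
\label{lemma:far}
If $|S|=n\ge1$ and $\VC_S(\cH)\le n/5$, then some $f:\cX\to\zo$ disagrees with every $h\in\cH$ on
more than $n/30$ points of $S$.
\end{lemma}

\begin{proof}
We use the standard estimate $\sum_{i\le k}\binom ni\le(en/k)^k$, valid for real $0<k\le n$. The
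number of labellings of $S$ within Hamming distance $n/30$ of one induced by $\cH$ is at most
$(5e)^{n/5}(30e)^{n/30}<(1.69\cdot1.16)^n<2^n$. Take any other labelling and extend it to $\cX$.
\end{proof}

\subsection{Main lemma}

We now show that a function which is locally consistent with $\cH$, but globally far from it, makes
testing hard.

\begin{lemma}
\label{lemma:main}
Let $S\subseteq\cX$ have size $n$, let $2\le\ell\le n$ be an integer, and suppose that
$f:\cX\to\zo$ satisfies:
\begin{enumerate}
\item on each $T\subseteq S$ with $|T|\le\ell$, $f$ agrees with some $h\in\cH$; and,
\item $f$ disagrees with every $h\in\cH$ on more than $n/30$ points of $S$.
\end{enumerate}
Then $\mteste(\cH)$ and $\qtolz(\cH)$ both exceed $\ell/(10^4\lceil\log\ell\rceil)$ for all
$0<\epsilon\le1/600$.
\end{lemma}

\begin{proof}
Take $t,U,V$ from Lemma~\ref{lemma:weights} with $L=\lceil\log\ell\rceil$ and $a=\ell/(20n)$.
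Suppose for contradiction that a tester $A$ uses $m\le\ell/(10^4L)=ant/10$ samples. We run $A$ only
on the function $f$, under various distributions $\cD$ on $S$, and we use two facts.
\begin{itemize}
\item[(i)] If $\cD$ is supported on at most $\ell$ points, then $A$ accepts with probability at
least $2/3$, because some $h\in\cH$ produces the same examples as $f$.
\item[(ii)] If $\cD(x)\ge1/(20n)$ for all $x\in S$, then $A$ rejects with probability at least
$2/3$, because $\dist_\cD(f,\cH)>1/600$.
\end{itemize}
In particular, $m\ge1$.

Define a procedure $B$ whose input is a vector of counts $(N_x)_{x\in S}$. It lists $N_x$ copies of
each example $(x,f(x))$ in uniformly random order. If the list has fewer than $m$ entries, $B$
accepts. Otherwise it runs $A$ on the first $m$ entries and returns the answer.

Given weights $w_x\ge0$ with sum $W$, draw the counts $N_x\sim\Poi(tw_x)$ independently. If $W=0$,
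the list is empty and $B$ accepts. Otherwise its length has distribution $\Poi(tW)$, and given the
length, its entries are independent examples from $\cD_w\define w/W$ (Fact~\ref{fact:poisson}). We
compare two ways of choosing the weights.

\textbf{Sparse weights.} Let the $w_x$ be independent copies of $U$. The expected number of nonzero
weights is at most $2an=\ell/10$, so by Markov's inequality there are fewer than $\ell$ of them with
probability at least $9/10$. For such $w$, either $B$ accepts outright or (i) applies. Hence $B$
accepts with probability at least $\frac9{10}\cdot\frac23=\frac35$.

\textbf{Dense weights.} Let the $w_x$ be independent copies of $V$. Then $\Ex W\le2an$, so by
Markov's inequality $W\le20an$ with probability at least $9/10$. Fix such a $w$. Every weight is at
least $a$, so (ii) applies to $\cD_w$. Also, the length of the list has mean and variance
$\lambda=tW\ge ant\ge10m\ge10$, so by Chebyshev's inequality it is less than $m$ with probability
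at most $\lambda/(0.9\lambda)^2<1/8$. Hence $B$ rejects with probability at least
$\frac9{10}\cdot\frac78\cdot\frac23>\frac12$.

The two acceptance probabilities differ by more than $1/10$. But the input of $B$ consists of $n$
independent draws from $\Poi(tU)$ in the first case, and from $\Poi(tV)$ in the second. By
Lemma~\ref{lemma:weights}, these inputs are at total variation distance at most
$na2^{-L}\le1/20$, a contradiction.

Finally, a $(0,\epsilon)$-tolerant tester with query complexity $m$ draws at most $m$ samples and
satisfies (ii). It also satisfies (i), since there $\dist_\cD(f,\cH)=0$. As $f$ is fixed, $B$ can
answer the tester's queries itself, and the same proof applies.
\end{proof}

\subsection{Proof of the main lower bound}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Choose $S'\subseteq S$ of size $n=5\,\VC_S(\cH)\ge\ell$. Then $\VC_{S'}(\cH)\le n/5$, so
Lemma~\ref{lemma:far} gives a function $f$ that satisfies condition 2 of Lemma~\ref{lemma:main} on
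$S'$. Condition 1 holds because every subset of $S$ with at most $\ell$ points is shattered.
\end{proof}

\begin{remark}
The usual device of one heavy point improves the bound to $\Omega(\ell/(\epsilon\log\ell))$, which
matches Theorem~\ref{thm:upper} in $\epsilon$ as well. Let $\rho=1/(600\epsilon)\ge1$, and in both
experiments add $(\rho-1)an$ to the weight of a fixed point. This adds the same independent noise
to both inputs of $B$, so their distance does not grow. With probability at least $9/10$, the
sparse support still has at most $\ell$ points. With probability at least $9/10$, the dense weights
satisfy $\rho an\le W\le20\rho an$, and then $\dist_{\cD_w}(f,\cH)>1/(600\rho)=\epsilon$. The
contradiction now arises whenever $m\le\rho\,ant/10$.
\end{remark}

\section{Upper Bound}
\label{section:upper}

To prove Theorem~\ref{thm:upper}, we need to count the points where $f=1$ although most of them
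never appear in the sample. We give each point a score that depends on how often it appears. The
expected score is at most $1$, and it is close to $1$ even for points that are rarely seen.

\begin{lemma}
\label{lemma:score}
For every $b>0$ there is a function $g:\{0,1,2,\dotsc\}\to\mathbb R$ with $g(0)=0$ and
$|g|\le2e^{16b}$ such that, for all $\lambda\ge0$ and $N\sim\Poi(\lambda)$,
\[
\frac{b\lambda}{1+b\lambda}\le\Ex{g(N)}\le1\,.
\]
\end{lemma}

\begin{proof}
Consider the function
\[
\phi(v)\define\left(\frac{\sin v\cos v}{v}\right)^2=\frac{1-\cos4v}{8v^2}
=\sum_{k\ge0}\frac{2(-16v^2)^k}{(2k+2)!}\,,\qquad\phi(0)\define1\,.
\]
Adding the inequalities $\phi(v)\le\cos^2v$ and $v^2\phi(v)\le\sin^2v$ gives
$0\le\phi(v)\le1/(1+v^2)$. Now set
\[
g(k)\define1-\frac{2\,k!\,(-16b)^k}{(2k+2)!}\,.
\]
Then $\Ex{g(N)}=1-e^{-\lambda}\phi(\sqrt{b\lambda})$, which lies in the required range. Also
$g(0)=0$, and since $2(k!)^2\le(2k+2)!$ we have $|1-g(k)|\le(16b)^k/k!\le e^{16b}$.
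\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $T$ consist of all but $d-\ell$ points of $S=[6d]$, and let $\cH$ be the class of functions
$S\to\zo$ with at most $\ell$ ones in $T$. A set is shattered if and only if it has at most $\ell$
points in $T$. Hence $\LVC_S(\cH)=\ell$ and $\VC_S(\cH)=d$.

Take $g$ from Lemma~\ref{lemma:score} with $b=(\ln\ell)/64$, so that $|g|\le2\ell^{1/4}$. Let
$K=2\ell/\epsilon$ and $M=K/b=128\ell/(\epsilon\ln\ell)$. The tester draws $\Poi(M)$ examples, so
that the numbers of occurrences $N_x\sim\Poi(M\cD(x))$ are independent (Fact~\ref{fact:poisson}).
It accepts if and only if
\[
Y\define\sum_{x\in T:\,f(x)=1}g(N_x)\le\ell+\frac{\epsilon\ell}6\,.
\]
It can compute $Y$ because unseen points contribute $g(0)=0$.

If $f\in\cH$, the sum has at most $\ell$ terms, so $\Ex Y\le\ell$. Suppose instead that
$\dist_\cD(f,\cH)\ge\epsilon$, and let $p_1\ge p_2\ge\dotsb$ be the probabilities of the ones of
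$f$ in $T$. Changing all but the first $\ell$ of them to zeros gives a member of $\cH$, so
$\sum_{i>\ell}p_i\ge\epsilon$. Also $p_\ell\le1/\ell$, so $1+Kp_\ell\le3/\epsilon$. Treating
$i\le\ell$ and $i>\ell$ separately,
\[
\Ex Y\ge\sum_i\frac{Kp_i}{1+Kp_i}
\ge\frac{\ell Kp_\ell}{1+Kp_\ell}+\frac{K\epsilon}{1+Kp_\ell}
=\ell+\frac{\ell}{1+Kp_\ell}\ge\ell+\frac{\epsilon\ell}3\,.
\]
In both cases,
\[
\mathrm{Var}[Y]\le\sum_x\Ex{g(N_x)^2}\le4\sqrt\ell\,\sum_x\Pr{N_x\ge1}\le4\sqrt\ell\,M\,.
\]
By Chebyshev's inequality, the tester errs with probability at most
$4\sqrt\ell\,M/(\epsilon\ell/6)^2=O(\epsilon^{-3}\ell^{-1/2})$, which is below $1/10$ for large
$\ell$. To bound the number of examples in the worst case, reject without sampling if more than
$10M$ are called for. By Markov's inequality this adds at most $1/10$ to the error, so
$\mteste(\cH)\le10M$.
\end{proof}

\appendix

\section{Glossary}
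\label{glossary}

This appendix collects the remaining definitions and the standard fact about Poisson sampling used
above.

\begin{definition}[Tolerant Testing]
Let $0\le\epsilon_0<\epsilon$. An \emph{$(\epsilon_0,\epsilon)$-tolerant tester} may draw labelled
examples from $\cD$ and may also query $f$ adaptively at points of its choice. With probability at
least $2/3$, it must accept if $\dist_\cD(f,\cH)\le\epsilon_0$ and reject if
$\dist_\cD(f,\cH)\ge\epsilon$. Its query complexity counts both examples and queries, and
$\qtolz(\cH)$ is the least query complexity when $\epsilon_0=0$. Every
$(\epsilon_0,\epsilon)$-tolerant tester is $(0,\epsilon)$-tolerant, so a lower bound on
$\qtolz(\cH)$ applies for all $\epsilon_0$.
\end{definition}

\begin{definition}[Total Variation]
For discrete distributions $P,Q$, let $\TV(P,Q)\define\frac12\sum_k|P(k)-Q(k)|$. The acceptance
probabilities of a randomized procedure on inputs drawn from $P$ and from $Q$ differ by at most
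$\TV(P,Q)$. For $n$ independent draws, $\TV(P^n,Q^n)\le n\,\TV(P,Q)$.
\end{definition}

\begin{fact}[Poisson Sampling]
\label{fact:poisson}
Let $\cD$ be a distribution on a finite set and let $\lambda>0$. The following two random lists
have the same distribution: a $\Poi(\lambda)$ number of independent draws from $\cD$; and a
uniformly random ordering of $N_x$ copies of each $x$, where the $N_x\sim\Poi(\lambda\cD(x))$ are
independent. Indeed, each equals $(x_1,\dotsc,x_k)$ with probability
$\frac{e^{-\lambda}\lambda^k}{k!}\prod_i\cD(x_i)$.
\end{fact}

\begin{thebibliography}{CFHPS26}

\bibitem[BFH21]{BFH21}
Eric Blais, Renato Ferreira Pinto Jr., and Nathaniel Harms.
VC dimension and distribution-free sample-based testing.
In \emph{STOC}, pages 504--517, 2021. Theorem numbers refer to arXiv:2012.03923 (December 2020).

\bibitem[BGY26]{BGY26}
Jinge Bao, Minbo Gao, and Penghui Yao.
Optimal quantum junta testing. arXiv:2609.37926, 2026.

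\bibitem[BT13]{BT13}
Mark Bun and Justin Thaler.
Dual lower bounds for approximate degree and Markov--Bernstein inequalities.
arXiv:1302.6191, 2013.

\bibitem[Can26]{Can26}
Cl\'ement Canonne.
A short note on (distribution) testing lower bounds via polynomials.
ECCC TR26-009, 2026.

\bibitem[CDKL22]{CDKL22}
Cl\'ement L. Canonne, Ilias Diakonikolas, Daniel M. Kane, and Sihan Liu.
Near-optimal bounds for testing histogram distributions. arXiv:2207.06596, 2022.

\bibitem[CFHPS26]{CFHPS26}
Xi Chen, Renato Ferreira Pinto Jr., Nathaniel Harms, Shyamal Patel, and Rocco A. Servedio.
Distribution-free halfspace testing with samples. arXiv:2608.11346, 2026.

\bibitem[FH26]{FH26}
Renato Ferreira Pinto Jr.\ and Nathaniel Harms.
Testing support size more efficiently than learning histograms.
\emph{TheoretiCS}, 2026. Preliminary version in STOC 2025; arXiv:2410.18915.

\bibitem[GGR98]{GGR98}
Oded Goldreich, Shafi Goldwasser, and Dana Ron.
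Property testing and its connection to learning and approximation.
\emph{Journal of the ACM}, 45(4):653--750, 1998.

\bibitem[GR16]{GR16}
Oded Goldreich and Dana Ron.
On sample-based testers.
\emph{ACM Transactions on Computation Theory}, 8(2):7:1--7:54, 2016.

\bibitem[KMSS26]{KMSS26}
Chandrima Kayal, Fr\'ed\'eric Magniez, Sayantan Sen, and D\'aniel Szab\'o.
Quantum query lower bounds from classical moment matching. arXiv:2611.05117, 2026.

\bibitem[OSW16]{OSW16}
Alon Orlitsky, Ananda Theertha Suresh, and Yihong Wu.
Optimal prediction of the number of unseen species.
\emph{Proceedings of the National Academy of Sciences}, 113(47):13283--13288, 2016.

\bibitem[RRSS09]{RRSS09}
Sofya Raskhodnikova, Dana Ron, Amir Shpilka, and Adam Smith.
Strong lower bounds for approximating distribution support size and the distinct elements problem.
\emph{SIAM Journal on Computing}, 39(3):813--842, 2009.

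\bibitem[\v{S}pa08]{Spa08}
Robert \v{S}palek.
A dual polynomial for OR. arXiv:0803.4516, 2008.

\bibitem[SSBD14]{SSBD14}
Shai Shalev-Shwartz and Shai Ben-David.
\emph{Understanding Machine Learning: From Theory to Algorithms}.
Cambridge University Press, 2014.

\bibitem[VV11]{VV11}
Gregory Valiant and Paul Valiant.
Estimating the unseen: an $n/\log(n)$-sample estimator for entropy and support size, shown optimal
via new CLTs. In \emph{STOC}, pages 685--694, 2011.

\bibitem[Wan26]{Wan26}
Qisheng Wang.
Optimal support size testing. arXiv:2610.18723, 2026.

\bibitem[WY16]{WY16}
Yihong Wu and Pengkun Yang.
Minimax rates of entropy estimation on large alphabets via best polynomial approximation.
\emph{IEEE Transactions on Information Theory}, 62(6):3702--3720, 2016.

\bibitem[WY19]{WY19}
Yihong Wu and Pengkun Yang.
Chebyshev polynomials, moment matching, and optimal estimation of the unseen.
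\emph{Annals of Statistics}, 47(2):857--883, 2019.

\end{thebibliography}

\end{document}
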